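# Detecting the Dispersion of Mixed Membership Mallows Models from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mixed Membership Mallows Model (M4) attributes inconsistent comparisons to two causes: users draw on several shared rankings, and each ranking is blurred by Mallows noise. We determine how many users it takes to see the second cause. Consider $Q$ items, random reference rankings, and a fixed number of comparisons per user. A fixed dispersion can be estimated consistently if and only if the number of users grows faster than $Q^{3/2}$ or $Q^{5/3}$, according to a simple condition on the prior. The exponent is $3/2$ when each user follows one component, and $5/3$ for every Dirichlet prior on two or more components. We also find the thresholds when the noise spreads over $L$ ranks, for $L$ up to nearly $Q^{3/4}$. A third regime, $Q^{7/4}/L$, then appears. Our estimator runs in polynomial time, does not know the prior, and matches the lower bounds with no logarithmic gap.

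## 1 Introduction

Ding, Ishwar and Saligrama (2015a) introduced M4 as an extension of their topic model of rankings (2015b). In the earlier model each latent factor is a single permutation. In M4 it is a Mallows distribution, so the only new parameters are the dispersions $\phi_1,\dots,\phi_K$. This suggests a question: *how much data does it take to tell the two models apart, and to measure the new parameters?*

The M4 algorithm first recovers the reference rankings and then reads $\phi_k$ from adjacent items. Exact recovery needs $\Omega(Q^2)$ comparisons, because an adjacent transposition changes the law of one comparison by $O(Q^{-2})$. With fewer comparisons, the items that the noise affects are too close together for their order to be learned. A comparison reversed by noise then looks like a correct comparison under a slightly different ranking, or like a contribution from another factor.

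Our main result is that the dispersion becomes measurable long before the rankings can be recovered exactly. We locate this point for every prior with a full-rank second moment. Mixed membership turns out to have a polynomial cost: it raises the threshold from $Q^{3/2}$ to $Q^{5/3}$. Below the threshold, the data of M4 and of the noiseless model are asymptotically identical in total variation.

The main technical step is the lower bound. The data contain polynomially many reversed comparisons, so these cannot be discarded as a rare event. We show that an isolated reversal has no effect on the law of the data, and we bound the information in every larger configuration.

### 1.1 Related work

**Table 1.** Results on the dispersion.

| Work | Observations | Reference rankings | Guarantee on $\phi$ |
|---|---|---|---|
| Mukherjee (2016) | one full ranking | one, known | consistency |
| Busa-Fekete et al. (2019) | full rankings | one, recovered first | essentially tight sample bounds |
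| Liu and Moitra (2018) | full rankings | mixture | polynomial sample bound |
| Lu and Boutilier (2011) | pairwise | mixture | none (EM) |
| Ding et al. (2015a) | pairwise | mixed membership, recovered first | plug-in estimate |
| This paper | pairwise | mixed membership, not exactly recoverable | matching thresholds |

The closest work is Ding et al. (2015a). Its guarantee concerns the rankings, and for a fixed number of comparisons per user it asks for at least order $Q^{12}$ users. Mao and Wu (2022) learn Mallows mixtures from full rankings by way of groups of comparisons, with the dispersion known. We know of no earlier threshold for our question, even for $K=1$.

**Connection to noisy sorting:** In the basic noisy sorting model every pair has the same error rate, which can be measured on distant pairs (Mao, Weed and Rigollet, 2018). Mallows noise is exponentially small on such pairs. We use a variant of their multistage sorting algorithm to locate nearby items.

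**Other borrowed ideas:** Disagreements and circular triads are the classical measures of inconsistency of Kendall and Babington Smith (1940). We separate components with the novel pairs of Ding et al. (2015a,b), which are analogues of anchor words (Arora et al., 2013). Our initialization is a simple form of independent component analysis. The lower bound uses the second-moment method for mixtures (Ingster and Suslina, 2003).

Section 2 fixes the model, and Section 3 describes three statistics. Section 4 gives the algorithm and the bounds, and Section 5 gives examples. The main proofs are in the appendices.

## 2 Dispersion in the Mixed Membership Mallows Model

There are $Q$ items, $M$ users and $K$ components. Component $k$ gives a permutation $\sigma$ probability proportional to $\phi_k^{d(\sigma,\sigma_k)}$, where $d$ is Kendall's distance. We write $\sigma_k(i)$ for the rank of item $i$. Users are independent, and user $m$ is generated as follows.

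1. Draw weights $\theta$ from a prior on the simplex.
2. Independently for $n=1,\dots,N$, draw a uniform pair of items, a token $z\sim\theta$, and a fresh permutation from component $z$. Record the pair as $w_{m,n}=(i,j)$, where $i$ is the item that this permutation prefers.

**Assumptions.** We fix $K\ge1$, $N\ge2$ and the prior, and let $Q\to\infty$. The matrix $R=\mathbb E\theta\theta^\top$ has full rank. The reference rankings are independent and uniform, as in Lemma 3 of Ding et al. (2015a). The *width* of component $k$ is $L_k=\phi_k/(1-\phi_k)$. Widths may depend on $Q$, subject to a known bound $L$:

$$L_k\le L\ \text{ for all }k,\qquad 1\le L\le Q^{3/4}/\log^2Q .$$

We put $p=M/Q^2$. Constants $c,C>0$ depend only on $K$, $N$ and the prior.

**Reduction to two functionals.** Let $\beta_k(i,j)$ be the probability that component $k$ prefers $i$ to $j$, and put $x_k(i,j)=2\beta_k(i,j)-1$. Items whose reference ranks differ by $d$ are reversed with probability (Mallows, 1957)

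$$f(d)=1-\frac{d+1}{1-\phi^{d+1}}+\frac{d}{1-\phi^d}.\tag{1}$$

Define the *defect* of a pair and of a triple by

$$\delta_k(\{i,j\})=\tfrac14\big(1-x_k(i,j)^2\big),$$

$$\delta_k(\{i,j,h\})=\tfrac14\big(1+x_k(i,j)x_k(j,h)+x_k(j,h)x_k(h,i)+x_k(h,i)x_k(i,j)\big).$$

The second is the probability that three independent comparisons form a cycle. Both vanish when $\phi_k=0$. Summing over rank gaps gives

$$\tau_1=\sum_{d\ge1}f(d)(1-f(d)),\qquad \tau_2=\sum_{a,b\ge1}\Big[f(a+b)\big(1-f(a)-f(b)\big)+f(a)f(b)\Big],$$

which we regard as functions of the width.

**Proposition 1.** *Let $\nu\in\{1,2\}$.*

a. *The function $f(d)$ is nonincreasing in $d$, is below $1/2$, and is at most $\phi^{d/2}\le \exp(-d/(4L))$.*

b. *The defects of all sets of $\nu+1$ items sum to $Q\tau_\nu(L_k)+O(L^{\nu+1})$. The sets containing a given item contribute $O(L^\nu)$. A set whose extreme ranks differ by $d$ has defect at most $2\exp(-d/(4L))$.*

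c. *If $y,y'\in[0,L]$ and $\tau_\nu(y)-\tau_\nu(y')=o(L^\nu)$, then $y-y'=o(L)$.*

It therefore suffices to estimate either functional to within $o(L^\nu)$.

## 3 A Local Counting Approach

### 3.1 Separating the Components

One comparison of a user can be used to demix another. Let $g$ map ordered pairs to $\mathbb R^K$. On one batch of $\Theta(M)$ users, average $g(w_{m,1})g(w_{m,2})^\top$ to obtain $\widehat R$, and put $\psi=\widehat R^{-1}g$. On a further batch of $n$ users, define

$$\widehat X_k(i,j)=\frac{\binom Q2}{n}\sum_m\big(\mathbf 1\{w_{m,1}=(i,j)\}-\mathbf 1\{w_{m,1}=(j,i)\}\big)\,\psi_k(w_{m,2}).\tag{2}$$

**Lemma 1.** *Suppose $\|g\|\le C$ and $\mathbb E[g(w)\mid\theta]=(I+E)\theta$ with $\|E\|=o(1)$. Then $\psi$ is bounded with high probability. Given $\psi$, every entry of $\mathbb E\widehat X_k-x_k$ is $O(\epsilon)$, where $\epsilon=\|E\|+O_P(M^{-1/2})$, and the vector $(\widehat X_k(i,j))_{i<j}$ has covariance at most $(CQ^2/n)I$.*

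*Proof.* We have $\widehat R=(I+E)R(I+E)^\top+O_P(M^{-1/2})$. Hence $\mathbb E[\psi\theta^\top]=\widehat R^{-1}(I+E)R=I+O(\epsilon)$. Conditional independence given $\theta$ yields $\mathbb E\widehat X_k=\sum_l\mathbb E[\psi_k\theta_l]x_l$. Each user contributes to one uniformly chosen coordinate, which gives the covariance bound. ∎

We will construct scores satisfying $\hat s_l(i)=1-2\sigma_l(i)/Q+o(1)$ uniformly in $i$. Write $i\gg_l j$ when $\hat s_l(i)-\hat s_l(j)\ge1/2$. The sets of novel pairs, and the resulting choice of $g$, are

$$\mathcal N_l=\{(i,j): i\gg_l j,\ \ j\gg_{l'}i\text{ for all }l'\ne l\},\qquad g_l(w)=\frac{\binom Q2}{|\mathcal N_l|}\mathbf 1\{w\in\mathcal N_l\}.\tag{3}$$

### 3.2 Repeated Pairs and Triads

Distant items add variance but almost no defect, so we sum over nearby items only. Given an approximate ranking $\pi_k$ and a resolution $\Delta$, call a set *close* if its $\pi_k$-ranks differ by at most $5\Delta$. With two independent copies $\widehat X,\widehat X'$ of (2), put

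$$\hat\tau_1=\frac1{4Q}\sum_{\text{close }i<j}\big(1-\widehat X(i,j)\widehat X'(i,j)\big),\tag{4}$$

$$\hat\tau_2=\frac1{4Q}\sum_{\text{close }i<j<h}\big(1+\widehat X(i,j)\widehat X'(j,h)+\widehat X(j,h)\widehat X'(h,i)+\widehat X(h,i)\widehat X'(i,j)\big).\tag{5}$$

Statistic (4) uses pairs that happen to be compared twice. Statistic (5) uses two comparisons that share an item, so it does not require observing a whole triangle.

### 3.3 Exposed and Masked Components

Novel pairs in the last $N-1$ comparisons of a user reveal the corresponding tokens $z\in[K]^{N-1}$. The first token must then lie in

$$\mathcal S(z)=\{l:\ \mathbb E[\theta_l\theta_{z_1}\cdots\theta_{z_{N-1}}]>0\}.$$

**Definition 1.** Component $k$ is *exposed* if $\mathcal S(z)\cap\mathcal S(z')=\{k\}$ for some $z,z'$, possibly equal. Otherwise it is *masked*.

Some disagreements can be attributed to an exposed component with near certainty. Let $\mathcal A$ consist of the pairs $(i,j)$ such that $j\gg_l i$ for all $l\in\mathcal S(z)\setminus\{k\}$ and $i\gg_l j$ for all $l\in\mathcal S(z')\setminus\{k\}$.

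In one batch, let $Y(i,j)$ count the users with $w_{m,1}=(i,j)$ and $w_{m,n+1}\in\mathcal N_{z_n}$ for all $n<N$. In another batch, let $Y'(i,j)$ count those with $w_{m,1}=(j,i)$ and $w_{m,n+1}\in\mathcal N_{z'_n}$ for all $n<N$. On $\mathcal A$, only component $k$ can plausibly produce either answer. Our third statistic is

$$\tilde\tau_1=\frac{Q\,|\mathcal A|\sum_{\mathcal A}Y(i,j)Y'(i,j)}{8\sum_{\mathcal A}Y(i,j)\,\sum_{\mathcal A}Y'(i,j)}.\tag{6}$$

Heuristically, ranks can be resolved to within $1/p$. The squared signal-to-noise ratios of (4), (5) and (6) are then $QL^2p^3$, $QL^4p^4$ and $QLp^2$. We prove that the best available one of these determines the threshold.

## 4 Algorithm and Complexity Bounds

Define

$$M_k^*=\begin{cases}\min\{Q^{3/2}L^{-1/2},\ Q^{7/4}L^{-1}\}&\text{if $k$ is exposed},\\[2pt] \min\{Q^{5/3}L^{-2/3},\ Q^{7/4}L^{-1}\}&\text{if $k$ is masked}.\end{cases}$$

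The algorithm discards users beyond the first $Q^2$. Each use of data takes a fresh batch, of size $\Theta(M)$ unless stated otherwise.

**Algorithm 1: Dispersion Estimation (Main Steps).** *Input:* the comparisons, $K$ and $L$.

1. Compute the scores by Algorithm 2. Form $\mathcal N_l$, $g$ and $\psi$ from (3).
2. Put $l$ in $\mathcal S(z)$ if some user has $w_{m,1}\in\mathcal N_l$ and $w_{m,n+1}\in\mathcal N_{z_n}$ for all $n<N$.
3. For each exposed $k$, if $L\le Q^{1/2}$, compute (6).
4. For each remaining $k$, set $\Delta=\lceil Q^2/M_k^*\rceil$ and obtain $\pi_k$ from Algorithm 3. Compute (4) if $L\le Q^{1/4}$, and (5) otherwise.
5. Return the $\widehat L_k\in[0,L]$ whose value of $\tau_\nu$ is nearest to the computed statistic.

**Algorithm 2: Scores.** Write $v(i,j)=\mathbf e_i-\mathbf e_j$ and $\|u\|_Q=\|u\|_2/\sqrt Q$. Let $\operatorname{dist}(u)$ be the $\|\cdot\|_Q$-distance from $u$ to the nearest rearrangement of $(1-2r/Q)_{r\le Q}$, which is found by sorting.

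1. Let $V$ be the top $K$-dimensional left singular subspace of the average of $v(w_{m,1})v(w_{m,2})^\top$.
2. Take a $(1/\log Q)$-net of the $\|\cdot\|_Q$-unit ball of $V$. Choose $u_1,\dots,u_K$ in turn. Each minimizes $\operatorname{dist}$ among the net points at distance at least $1/2$ from the earlier choices and their negatives.
3. Clip the entries to $[-1,1]$. Choose signs so that $\sum_m\langle u_l,v(w_{m,1})\rangle\ge0$.
4. Apply (2) with $g_l(w)=\frac32\langle u_l,v(w)\rangle$. Return $\hat s_l(i)=\frac1{Q-1}\sum_{j\ne i}\widehat X_l(i,j)$.

**Algorithm 3: Multistage Sorting.** Put $\Delta_t=2^t\Delta$, and let $T$ be least with $\Delta_T\ge Q$. Start from any ranking $\pi^T$. For $t=T,\dots,1$:

1. Compute $\widehat X_k$ from $\lfloor cM/t^2\rfloor$ users.
2. Put $y(i,j)=\widehat X_k(i,j)$ if $|\pi^t(i)-\pi^t(j)|\le2\Delta_t$. Otherwise put $y(i,j)=\operatorname{sign}(\pi^t(j)-\pi^t(i))$.
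3. Let $\pi^{t-1}$ sort the numbers $r(i)=\frac{Q+1}2-\frac12\sum_{j\ne i}y(i,j)$ in increasing order.

Return $\pi_k=\pi^0$.

**Theorem 1.** *Algorithm 1 runs in polynomial time. After relabeling the components, every $k$ with $M/M_k^*\to\infty$ satisfies $|\widehat L_k-L_k|/L\to0$ in probability, uniformly over widths in $[0,L]$.*

For the converse, let $P$ be the joint law of the data and of all reference rankings except $\sigma_k$. Let $P^{(k)}$ be the same law with $\phi_k$ replaced by $0$.

**Theorem 2.**

a. *If $M=o(M_k^*)$, then $\mathrm{TV}(P,P^{(k)})\to0$.*

b. *For all $B,\gamma>0$ there is $\varepsilon>0$ such that, for large $Q$, the conditions $M\le BM_k^*$ and $L_k\le\varepsilon L$ imply $\mathrm{TV}(P,P^{(k)})\le\gamma$.*

Part (b) rules out distinguishing the widths $0$ and $\varepsilon L$ along any subsequence on which $M/M_k^*$ is bounded. Hence **$L_k$ can be estimated to within $o(L)$ if and only if $M/M_k^*\to\infty$.** Knowing the prior and all the other components does not lower the threshold.

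## 5 Examples and Scope

A prior supported on the vertices exposes every component: take $z=z'=(k,\dots,k)$. For $K\ge2$, a prior that charges the interior of the simplex masks every component, since $\mathcal S(z)=[K]$. In particular, take a Dirichlet prior, fixed dispersions and $o(Q^{5/3})$ users. Applying Theorem 2 once per component shows that no test can distinguish M4 from the noiseless model.

Exposure does not require any user to follow a single component. If half the users mix components $\{1,2\}$ and the rest mix $\{1,3\}$, then component 1 is exposed and the other two are masked.

**Table 2.** The exponent of $Q$ in $M_k^*$ when $L=Q^\alpha$.

| Range | Exposed | Masked |
|---|---|---|
| $0\le\alpha\le1/4$ | $3/2-\alpha/2$ | $5/3-2\alpha/3$ |
| $1/4\le\alpha\le1/2$ | $3/2-\alpha/2$ | $7/4-\alpha$ |
| $1/2\le\alpha<3/4$ | $7/4-\alpha$ | $7/4-\alpha$ |

These results are asymptotic, and we report no experiments. We do not treat growing $K$ or $N$, nonuniform sampling of pairs, or widths above $Q^{3/4}/\log^2Q$.

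## A Proof for Proposition 1

(a) The case $\phi=0$ is immediate. Otherwise put $[d]=1+\phi+\dots+\phi^{d-1}$. Equation (1) rearranges to

$$1-f(d)=\frac{\sum_{n<d}(n+1)\phi^n}{[d][d+1]}.$$

Thus $f(d)=\Pr(Z+Z'\ge d)$, where $Z\in\{0,\dots,d-1\}$ and $Z'\in\{0,\dots,d\}$ are independent with masses proportional to $\phi^n$. It follows that $f(d)$ increases strictly with $\phi$. It also follows that $f(d)\le d\phi^d/[d+1]\le\phi^{d/2}$, where the last step is the AM–GM inequality. Note that $1-\phi\ge1/(2L)$.

Put $\lambda=-\log\phi$ and $\Psi(y)=y/(1-e^{-y})$. Then

$$1-f(d)=\big(\Psi(\lambda d+\lambda)-\Psi(\lambda d)\big)/\lambda.$$

Since $\Psi$ is convex, $f$ is nonincreasing. Finally, $f(1)=\phi/(1+\phi)<1/2$.

(b) The summands of $\tau_1$ and $\tau_2$ are the defects of sets with the given rank gaps. There are $(Q-d)_+$ such pairs and $(Q-a-b)_+$ such triples. The claims follow from the exponential bound in (a).

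(c) Both functionals are continuous. They are strictly increasing: for $\tau_2$, the partial derivatives of a summand in its three arguments are $f(b)-f(a+b)\ge0$, $f(a)-f(a+b)\ge0$ and $1-f(a)-f(b)>0$.

As $\lambda\to0$ we have $f(\lceil y/\lambda\rceil)\to1-\Psi'(y)\in(0,1/2)$. Dominated convergence gives $\tau_\nu(y)\sim c_\nu y^\nu$ as $y\to\infty$, with $c_\nu>0$. Along subsequences with $L$ bounded, (c) follows from continuity of the inverse. Along subsequences with $L\to\infty$, it follows from this asymptotic formula. ∎

## B Analysis of Algorithm 1

Fix any admissible sequence of widths and a component $k$ with $M/M_k^*\to\infty$. We may assume $Q\log^2Q\le M\le Q^2$. Put $\Delta=\lceil Q^2/M_k^*\rceil$ and $\omega=p\Delta$. Then

$$\omega\to\infty,\qquad \Delta\ge Q^{1/4}L.$$

The net in Algorithm 2 has $(\log Q)^{O(K)}$ points, so every step takes polynomial time. When analyzing a batch, we condition on the rankings and on the earlier batches.

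### B.1 Consistency of Algorithm 2

**Lemma 2.** *After relabeling, $\max_{l,i}|\hat s_l(i)-1+2\sigma_l(i)/Q|\to0$ in probability.*

*Proof.* Let $\mathbf S$ have columns $s_l$, where

$$s_l(i)=\frac1{Q-1}\sum_{j\ne i}x_l(i,j)=1-\frac{2\sigma_l(i)}Q+O(L/Q).$$

The empirical law of the rows of $\mathbf S$ converges in probability to the uniform law on $[-1,1]^K$. In particular $\mathbf S^\top\mathbf S/Q\to I/3$. Since $\mathbb E[v(w)\mid\theta]=2\mathbf S\theta/Q$, the matrix in step 1 has mean $4\mathbf SR\mathbf S^\top/Q^2$. This mean has $K$ nonzero eigenvalues, each of order $1/Q$.

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). For independent centered $Q\times Q$ matrices $Z_m$ of norm at most $a$, it gives $\mathbb E\|\sum Z_m\|=O(\sqrt{b\log Q}+a\log Q)$, where $b$ bounds the norms of $\sum\mathbb EZ_mZ_m^\top$ and $\sum\mathbb EZ_m^\top Z_m$. Here $a=O(1/M)$ and $b=O(1/(QM))$, so the error is $o_P(1/Q)$. Hence the projectors onto $V$ and onto the span of $\mathbf S$ differ by $o_P(1)$.

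Uniformly over bounded $\mathbf c$, the quantity $\operatorname{dist}(\mathbf{Sc})$ converges to the quadratic Wasserstein distance between $\sum_lc_lU_l$ and $U_1$, where the $U_l$ are independent and uniform on $[-1,1]$. If this distance is zero, comparing variances and supports gives $\sum c_l^2=\sum|c_l|=1$. Then $\mathbf c$ is a signed coordinate vector.

Distinct vectors among the $\pm s_l$ are at distance at least $\sqrt{2/3}-o_P(1)>1/2$. By compactness and induction, step 2 finds $u_l$ within $o_P(1)$ of $\pm s_l$, once for each $l$. The summands in step 3 are bounded and have mean $\pm\frac23\mathbb E\theta_l+o(1)$, so the signs are correct with high probability.

Lemma 1 now applies in step 4, with $\|E\|=o_P(1)$. The scalar Bernstein inequality and a union bound give a sampling error of $O_P(\sqrt{Q\log Q/M})=o_P(1)$ for all scores. ∎

We also need a fact about random rankings. Let $c_{ij}\ge0$ have row and column sums at most $b$. Take $r$ reference rankings independent of $(c_{ij})$. For each, require that a specified one of $i,j$ precede the other by at least $aQ$ ranks, where $0<a<1$. The pairs meeting these requirements have total weight

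$$\big((1-a)^2/2\big)^r\sum_{i\ne j}c_{ij}+O_P(b\sqrt Q).\tag{7}$$

This is Chebyshev's inequality, since indicators of disjoint pairs have covariance $O(1/Q)$. By Lemma 2, the relation $\gg_l$ is sandwiched between such requirements with $a=1/4\pm o(1)$.

Consequently $|\mathcal N_l|\ge cQ^2$ with high probability. If $i\gg_lj$, then $\beta_l(j,i)\le\exp(-cQ^{1/4})$, which is negligible against every power of $Q$. So (3) satisfies Lemma 1 with $\epsilon=O_P(M^{-1/2})$.

Moreover, a user shows the pattern in step 2 of Algorithm 1 with probability at least $c$ if $l\in\mathcal S(z)$, and with negligible probability otherwise. That step is therefore correct with high probability.

### B.2 Consistency of Algorithm 3

**Lemma 3.** *At most $O_P(Q/\omega)$ items have $|\pi_k(i)-\sigma_k(i)|>2\Delta$.*

*Proof.* Write $\sigma=\sigma_k$ and $\Phi_t=\sum_i(|\pi^t(i)-\sigma(i)|-\Delta_t)_+$. Then $\Phi_T=0$.

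Let $b_i$ count the items $j$ that $\pi^t$ orders incorrectly with respect to $i$ at a distance greater than $2\Delta_t$. In an incorrectly ordered pair at $\pi^t$-distance $d$, one item is displaced by more than $d/2$. Charging the pair to that item gives $\sum_ib_i\le8\Phi_t$.

Let $\xi_i=r(i)-\mathbb Er(i)$. Since $\sigma(i)=\frac{Q+1}2-\frac12\sum_j\operatorname{sign}(\sigma(j)-\sigma(i))$, for large $Q$ we have

$$|r(i)-\sigma(i)|\le b_i+|\xi_i|+CL+C\epsilon\Delta_t\le b_i+|\xi_i|+\Delta_t/8.$$

Sorting minimizes $\sum_i\chi(\pi(i)-r(i))$ over $\pi$ for every convex $\chi$. Take $\chi(y)=(|y|-\Delta_t/4)_+$. The triangle inequality gives

$$\Phi_{t-1}\le2\sum_i\chi(\sigma(i)-r(i))\le16\Phi_t+2\sum_i(|\xi_i|-\Delta_t/8)_+.$$

The variable $\xi_i$ has independent summands bounded by $Ct^2/p$, and variance at most $C\Delta_tt^2/p$. Bernstein's inequality gives $\Pr(|\xi_i|>y)\le2\exp(-cpy/t^2)$ for $y\ge\Delta_t/8$. As $p\Delta\ge1$,

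$$\mathbb E\Phi_0\le\frac{CQ}p\sum_{t\ge1}16^tt^2\exp(-c2^t/t^2)\le\frac{CQ}p.$$

The number of items in the statement is at most $\Phi_0/\Delta$. ∎

### B.3 Proof for Theorem 1

**Statistics (4) and (5).** The algorithm uses (4) when $\Delta^3\asymp QL^2$, and (5) when $\Delta^4\asymp QL^4$. In both cases $\Delta^{\nu+2}\asymp QL^{2\nu}$.

A set that is not close either has true rank span above $\Delta$ or contains an item counted in Lemma 3. By Proposition 1(b), such sets have total defect $o_P(QL^\nu)$.

There are $O(Q\Delta^\nu)$ close sets. The demixing error therefore shifts the mean of $\hat\tau_\nu$ by $O_P(\Delta^\nu M^{-1/2})$. For $\nu=1$ this is $O_P(\Delta^{3/2}/Q)=o_P(L)$. For $\nu=2$ it is $O_P(L^2\sqrt{Q/M})=o_P(L^2)$.

Up to an additive constant, $4Q\hat\tau_\nu$ is a bilinear form $\widehat X^\top A\widehat X'$. The matrix $A$ has entries in $\{0,\pm1\}$. It has $O(Q\Delta)$ nonzero rows and columns, each with $O(\Delta^{\nu-1})$ nonzero entries. Independence and Lemma 1 give

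$$\operatorname{Var}(4Q\hat\tau_\nu)\le C\Big(\frac{\|A\|_F^2}{p^2}+\frac{\|A\,\mathbb E\widehat X'\|^2+\|A^\top\mathbb E\widehat X\|^2}p\Big)\le C\Big(\frac{Q\Delta^\nu}{p^2}+\frac{Q\Delta^{2\nu-1}}p\Big).$$

This is at most $CQ\Delta^{\nu+2}/\omega=o(Q^2L^{2\nu})$. Thus $\hat\tau_\nu=\tau_\nu(L_k)+o_P(L^\nu)$.

**Statistic (6).** Here $QLp^2\to\infty$. Let $(i,j)\in\mathcal A$. Expanding over the first token, and omitting negligible terms, gives

$$\mathbb EY(i,j)=a\,\beta_k(i,j),\qquad \mathbb EY'(i,j)=a'\beta_k(j,i),$$

where $a,a'\asymp p$ do not depend on the pair. Indeed, a token outside $\mathcal S(z)$ cannot occur together with $z$, and a token in $\mathcal S(z)\setminus\{k\}$ gives the opposite answer. The same holds for $z'$.

The sets $\mathcal S(z)\setminus\{k\}$ and $\mathcal S(z')\setminus\{k\}$ are disjoint. So (7) applies, and for a constant $\kappa>0$ it gives

$$|\mathcal A|\sim\kappa Q^2,\qquad \sum_{\mathcal A}\beta_k(i,j)\sim\sum_{\mathcal A}\beta_k(j,i)\sim\frac{\kappa Q^2}2,$$

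$$\sum_{\mathcal A}\beta_k(i,j)\beta_k(j,i)=2\kappa Q\tau_1(L_k)+o_P(QL).$$

The vectors $Y$ and $Y'$ are independent multinomial counts with bounded means. The covariance of each is at most the diagonal matrix of its means. Hence $\sum_{\mathcal A}YY'$ has variance $O(QLp^2)$, and its fluctuation is $o_P(QLp^2)$. The two sums in the denominator of (6) are binomial with diverging means. Substitution gives $\tilde\tau_1=\tau_1(L_k)+o_P(L)$.

In all cases Proposition 1(c) completes the proof. ∎

## C Proof for Theorem 2

Take $k=1$. Unless stated otherwise, ranks refer to $\sigma_1$. Give every comparison $e$ independent latent answers $X_e^1,\dots,X_e^K$, one from each component. The token selects the answer that is observed.

By Proposition 1(a), we can give each comparison an independent *reach* $\rho_e\in\{0,1,\dots\}$ with $\Pr(\rho_e\ge d)=2f(d)$ for $d\ge1$, where $f$ is computed at $\phi_1$. Call $e$ *tied* if its rank distance is at most $\rho_e$. We generate $X_e^1$ by tossing a fair coin if $e$ is tied, and by following $\sigma_1$ otherwise. Put

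$$\ell=(\mathbb E\rho_e^4)^{1/4}\le C\phi_1^{1/8}(1+L_1).\tag{8}$$

**Proposition 2.** *There is a constant $\eta>0$ with the following property. Let $D$ be an integer with $Q^{1/5}L\le D\le Q/8$, and suppose $M\le\eta Q^2/D$. Put $u=\ell/D$ and*

$$J=Qu^4+\frac{Qu^2}D+\mathbf 1\{\text{component 1 is exposed}\}\frac{Qu}D.$$

*Then $\mathrm{TV}(P,P^{(1)})\le C\sqrt J+o(1)$.*

To deduce Theorem 2, fix $B$ and take $D=\lfloor\eta Q^2/(BM_1^*)\rfloor$. This is admissible for large $Q$, and the definition of $M_1^*$ gives

$$J\le C\big(B^4(\ell/L)^4+B^3(\ell/L)^2+B^2\ell/L\big).$$

By (8), $\ell/L\le C\varepsilon^{1/8}$ when $L_1\le\varepsilon L$ and $\varepsilon\le1$. Letting $B\to0$ proves part (a), and letting $\varepsilon\to0$ proves part (b).

We now prove Proposition 2. More data can only increase total variation, so assume $M=\lfloor\eta Q^2/D\rfloor$.

### C.1 Blocks, Windows and Clusters

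Place *cuts* after ranks $4D,8D,\dots$, so that the resulting *blocks* have $4D$ ranks, except that the last has between $4D$ and $8D$. Around each cut take a *window* of $2D$ ranks, $D$ on either side. Consider three models:

- In $H_2$, a coin is tossed for every tie. This is $P$.
- In $H_1$, coins are tossed only for ties inside a block. All other answers $X_e^1$ follow $\sigma_1$.
- In $H_0$, no coins are tossed. This is $P^{(1)}$.

We compare $H_0$ with $H_1$ using blocks, and $H_1$ with $H_2$ using windows. The word *cell* means a block in the first comparison and a window in the second.

A comparison is *internal* if both items lie in one cell. A *cluster* is a connected component of the multigraph of internal comparisons, and it may be a single item. A cluster $G$ has $t_G$ comparisons, $n_G\le t_G+1$ items and largest reach $\rho_G$. We call it:

- *cyclic* if it is not a tree, where two parallel comparisons count as a cycle;
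- *irregular* if one of its comparisons $e$ shares its user with another internal comparison, or has $X_e^l$ disagreeing with $\sigma_l$ for some $l\ge2$;
- *touched* if it lies in a window and one of its items has a *touching* comparison, meaning a comparison $e$ with an outside item whose rank is within $\rho_e$ of that window.

A cluster that is not touched is *free*. In particular, all clusters in blocks are free.

**Lemma 4.** *Fix $b\ge1$. If $\eta$ is small enough, then for $0\le j\le4$,*

$$\mathbb E\sum_{G:\,t_G\ge1}b^{t_G}\rho_G^j\le CQ\ell^j.$$

*The bound gains a factor $1/D$ when the sum is restricted to cyclic clusters, a factor $1/Q$ for irregular cyclic clusters, and a factor $u$ for touched clusters.*

*Proof.* Fix $\sigma_1$. Encode a connected multigraph with $t$ edges by a spanning tree, with each remaining edge hung from one endpoint as an extra leaf. There are at most $4^t$ rooted plane trees with $t$ edges. Each has at most $Q(8D)^t$ labelings by items of one cell. In the cyclic case a label repeats, which leaves at most $(t+1)^2Q(8D)^{t-1}$ labelings.

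The expected number of assignments of distinct comparisons to the $t$ prescribed pairs is at most $(3N\eta/D)^t$. Their reaches are independent of the pairs, and the largest has $j$th moment at most $t\ell^j$.

A touched cluster needs one further comparison. This contributes a factor of at most $(t+1)(3N\eta/D)\cdot2\mathbb E\rho_e\le Ctu$.

For irregularity, a fraction $O(t^2/M)$ of the assignments use a user twice. Otherwise, one of the $t$ users has a further internal comparison with probability $O(tD/Q)$. Averaging over the other rankings, some $X_e^l$ is reversed with probability $O(tL/Q)$. The total factor is $O(t^2D/Q)$.

For small $\eta$, all the resulting sums over $t$ converge. ∎

### C.2 What Is Revealed

Let $\mathcal F$ reveal all pairs and reaches, all $\sigma_l$ and $X_e^l$ with $l\ge2$, the item set of each cell, and the ranks of the items outside the cells. Given $\mathcal F$, the cells are ordered independently and uniformly.

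For windows, we work on the following $\mathcal F$-measurable event: all reaches are at most $D/2$, and each window has at most $D/2$ internal or touching comparisons. The first condition fails with probability at most $CQ^2\exp(-D/(8L))$. Given $\sigma_1$, each count in the second is binomial with mean at most $C\eta D$. By a Chernoff bound, the event has probability $1-o(1)$. On it, $\mathcal F$ determines which clusters are touched, and every window contains at least $D$ free items.

Let $\mathcal F'$ reveal, in addition, the rank set of each touched cluster and every $X_e^1$ except those internal to free clusters. Call the excepted comparisons *hidden*.

In both models being compared, a non-internal comparison of a free item follows $\sigma_1$, and $\mathcal F$ determines its answer. Therefore, given $\mathcal F'$, the free items of each cell are uniformly arranged on its remaining ranks, of which there are at least $D$.

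### C.3 Free Clusters

Let $P^0(\cdot\mid\mathcal F')$ be the law of the data when all hidden answers follow $\sigma_1$.

**Lemma 5.** *In either model being compared, the conditional law of the data given $\mathcal F'$ has expected total variation distance at most $C\sqrt J+o(1)$ from $P^0(\cdot\mid\mathcal F')$.*

*Proof.* We may assume $J\le1$. For a hidden comparison $e$, let $O_e$ be the whole outcome vector of its user if that user has no other hidden comparison. Otherwise let $O_e=X_e^1$. The data can be simulated from $\mathcal F'$ and $(O_e)$, and the $O_e$ are independent given the latent answers. So it suffices to compare their laws.

Let $A_G$ be the rank set of a free cluster $G$. Given all these sets, the orders within clusters are independent and uniform. The vectors $O_G=(O_e)_{e\in G}$ are then independent, with laws $P_G(\cdot\mid A_G)$. The noiseless law $P_G^0$ does not depend on $A_G$.

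Call a gap between consecutive elements of $A_G$ *short* if it is at most $\rho_G$. Let $j_G$ be the number of short gaps. For any family of free clusters and any integers $j(G)$,

$$\Pr\big(j_G\ge j(G)\text{ for all $G$ in the family}\mid\mathcal F'\big)\le\prod_G3^{n_G}\Big(\frac{2n_G^2\rho_G}D\Big)^{j(G)}.\tag{9}$$

To see this, note that $j$ short gaps give a forest of $j$ item pairs, each at rank distance between $1$ and $\rho_G$. There are at most $n_G^{2j}$ such forests. If ranks were drawn independently, each would have probability at most $(2\rho_G/D)^j$. Drawing $n$ ranks in a cell without replacement multiplies probabilities by at most $n^n/n!\le3^n$.

We distinguish four cases.

*Case 1: $j_G=0$, or $j_G=1$ and $G$ has no parallel comparisons.* Only a comparison across the short gap can be tied. Exchanging the two items at that gap reverses its noiseless answer and changes no other answer. That answer is therefore already a fair coin, and $P_G(\cdot\mid A_G)=P_G^0$.

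*Case 2: $G$ is a tree and $j_G\in\{2,3\}$.* Every tie lies within a run of short gaps. Any orientation of a forest is acyclic. So any possible answer vector is the noiseless answer vector of an order obtained by permuting items within the runs. There are at most $24$ such permutations of the ranks, and each preserves the uniform law. Hence $P_G(\cdot\mid A_G)\le24P_G^0$.

*Case 3: component 1 is masked, $j_G=1$, and $G$ has parallel comparisons but is not irregular.* Let $\Lambda_e(o\mid x)$ be the probability that $O_e=o$ when $X_e^1=x$. It is a sum of probabilities of token vectors. So it is either zero or at least $c_0$, the smallest positive probability of a token vector. Write $\bar x$ for the reverse of $x$. Say that $o$ *certifies* $x$ if $\Lambda_e(o\mid x)>0=\Lambda_e(o\mid\bar x)$.

Suppose $o$ certifies $x$. A token vector that produces $o$ under $x$ must have token 1 at $e$. Let $z$ list its other tokens. Then $1\in\mathcal S(z)$. Also $X_e^l=\bar x$ for every $l\in\mathcal S(z)\setminus\{1\}$, since otherwise token $l$ would produce $o$ under $\bar x$.

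If a parallel comparison $e'$ certified $\bar x$, we would likewise obtain $z'$ with $1\in\mathcal S(z')$ and $X_{e'}^l=x$ for every $l\in\mathcal S(z')\setminus\{1\}$. As $G$ is not irregular, $X_e^l=X_{e'}^l$ for all $l\ge2$. This forces $\mathcal S(z)\cap\mathcal S(z')=\{1\}$, which contradicts masking.

Consequently, for any possible observations on the comparisons across the short gap, one common orientation gives each of them likelihood at least $c_0$. Pair every order with the order in which the two items at the gap are exchanged. The other likelihood factors agree for the two orders, and one of the orders has the required orientation. Thus $P_G(\cdot\mid A_G)\le2c_0^{-t_G}P_G^0$.

*Case 4: all other clusters.* Such a cluster is a tree with $j_G\ge4$, or is cyclic with $j_G\ge2$, or has parallel comparisons and $j_G=1$. In the last situation, either component 1 is exposed or $G$ is irregular. By (9) and Lemma 4, the probability that any cluster falls in Case 4 is at most $C(J+u)=CJ+o(1)$. At this cost in total variation, replace $P_G$ by $P_G^0$ in Case 4.

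It remains to bound the $\chi^2$ divergence of the modified law from $P^0$. Call Cases 2 and 3 *active*, and put $b=\max\{24,2/c_0\}$. Let $A,A'$ be independent copies of the collection of rank sets, given $\mathcal F'$. Then

$$1+\chi^2=\mathbb E_{A,A'}\prod_G\sum_o\frac{P_G(o\mid A_G)P_G(o\mid A'_G)}{P_G^0(o)}\le\mathbb E_{A,A'}\prod_G\big(1+b^{t_G}\mathbf 1\{G\text{ is active in both}\}\big).$$

Expand the product and apply (9) to each copy, with $j(G)=2$ for trees and $j(G)=1$ for cyclic clusters. This gives $1+\chi^2\le\exp(\Xi)$, where

$$\Xi=\sum_{G:\,t_G\ge1}b^{t_G}9^{n_G}\big(2n_G^2\rho_G/D\big)^{2j(G)}.$$

The total variation distance is at most $\min\{1,\frac12\sqrt{\exp(\Xi)-1}\}\le\sqrt\Xi$. Lemma 4, with a larger constant $b$, gives $\mathbb E\Xi\le C(Qu^4+Qu^2/D)\le CJ$. Jensen's inequality finishes the proof. ∎

### C.4 Ties Across a Cut

For blocks, $\mathcal F'$ has the same law under $H_0$ and $H_1$. Lemma 5 therefore gives $\mathrm{TV}(H_0,H_1)\le C\sqrt J+o(1)$.

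For windows, Lemma 5 shows that the conditional laws under $H_1$ and $H_2$ are both close to the same kernel $P^0(\cdot\mid\mathcal F')$. It remains to compare the two laws of $\mathcal F'$. They agree on $\mathcal F$ and on the rank sets of the touched clusters, so condition on these. The answers involving different touched clusters are then independent. Since reaches are at most $D/2$, every tie across a cut is internal to its window. Only such ties in touched clusters can distinguish the two laws.

Locate each cut midway between its two ranks. Call a touched cluster $G$ *crowded* if three of its ranks lie within $2\rho_G$ of the cut, or if it is cyclic and two of its ranks do. Given $\mathcal F$, any $j$ specified items lie in this range with probability at most $(2\rho_G/D)^j$. By Lemma 4, a crowded cluster exists with probability at most

$$C\big(Qu\cdot u^3+Qu^2/D\big)\le CJ.$$

Suppose $G$ is not crowded. If fewer than two of its ranks lie within $\rho_G$ of the cut, it has no tie across the cut. Otherwise exactly two do, $G$ is a tree, and its other ranks are more than $2\rho_G$ from the cut.

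In that case, every comparison joining one of the two central items to a third item is untied. Exchanging the two central items preserves all those answers. It reverses only the noiseless answer of the comparison between them, if there is one. That answer is again already a fair coin, so the answers involving $G$ have the same law under $H_1$ and $H_2$.

The two laws of $\mathcal F'$ thus differ by at most $CJ+o(1)$. Hence $\mathrm{TV}(H_1,H_2)\le C\sqrt J+o(1)$. The triangle inequality proves Proposition 2, and Theorem 2 follows. ∎
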